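\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Avg}{\textnormal{\textsc{Average}}}

\title{A Short Proof of the Posted-Pricing Guarantee\\ for Event Curation}
\author{Claude}
\date{Autonomous unpublished manuscript}

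\begin{document}
\maketitle

\begin{abstract}
A self-financing event hires plus agents, who improve it, with money collected
from minus agents, who detract from it. Hajiaghayi, Lahaie, Mahdavi and Shin
proposed a budget-enumeration posted pricing mechanism for this problem. Their
main approximation theorem says that, for regular distributions, separable
monotone submodular utility and a normalized unit of money, the mechanism runs
in polynomial time and is a $(1-1/e-O(\eps))$-approximation to the optimal
truthful, individually rational, ex-ante budget-balanced mechanism.

We give a short, self-contained proof from two elementary lemmas. It uses
neither the correlation gap theorem nor concavity of the optimal utility in the
budget. It also supplies a randomized solver for the mechanism's subproblems
with which the ratio and the running time hold together, given oracles for the
utility and for single-agent pricing. One call to this solver attains the same
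ratio without separability, normalization or enumeration.
\end{abstract}

\section{Introduction}
Posted prices are among the simplest tools of mechanism design: each agent
receives one offer and has no reason to answer it strategically. A central
question is how much a designer loses by using them. Hajiaghayi, Lahaie, Mahdavi
and Shin~\cite{HLMS} recently asked this for a two-sided market whose designer
cares about who participates, and needs money only to avoid a deficit.

\paragraph{Example: A sponsored conference}
In one of their motivating examples, speakers raise the quality of a conference
but must be paid, while sponsors lower it but are willing to pay. The organizer
knows only the distributions of the speakers' costs and the sponsors' values,
and must decide both how much money to raise and how to spend it.

\paragraph{The theorem}
The main mechanism of~\cite{HLMS} is \emph{budget-enumeration posted pricing}
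(BEPP). For each budget in a geometric grid, it solves one pricing problem on
each side of the market, and it keeps the best result. Its guarantee,
\cite[Theorem~9]{HLMS}, is our subject. For independent regular distributions,
and in the oracle model of Section~\ref{sec:model}, we prove the following.
\begin{enumerate}
\item For separable monotone submodular utility, and under the normalization
of~\cite{HLMS}, BEPP with an explicit randomized solver is truthful,
individually rational and ex-ante budget-balanced, runs in polynomial time, and
is a $(1-1/e-O(\eps))$-approximation (Theorem~\ref{thm:main}). The ratio also
holds if the pricing problems are solved exactly.
\item For any nonnegative monotone submodular utility, a single call to the
solver gives posted prices with the same guarantees and needs no normalization
(Corollary~\ref{cor:single}).
\end{enumerate}
Section~\ref{sec:main} derives both statements from two lemmas, which are proved
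in Appendix~\ref{apd:proofs}. Appendix~\ref{apd:further} records two
by-products that the main proof does not use.

\subsection{Our Results and Techniques}
The argument of~\cite{HLMS} has five stages. It bounds the optimum by two
concave closure programs, using virtual costs and valuations. It passes to
multilinear programs by the correlation gap theorem~\cite{ADSY}. It argues that
the optimal utility is concave in the budget. It deduces a bound on the error of
the grid. Finally, it refers to a reduction of Balkanski and Hartline~\cite{BH}
for solving the multilinear programs.

Our proof has two. First, we measure the cost of a plus agent by its payment and
the cost of a minus agent by the revenue forgone. By Jensen's inequality, no
feasible mechanism reaches its marginal probabilities more cheaply than posted
prices do (Lemma~\ref{lem:budget}). Second, we average the solutions of a
sequence of additive problems and compare the result directly with the random
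outcome of the competing mechanism (Lemma~\ref{lem:avg}). Each additive problem
is solved by cutting the budget into equal parts. The inequality that pays for
this rounding also lets the competitor overspend by a factor $1+\eps$, which is
the spacing of the grid. This one lemma therefore replaces the last four stages
above. The only probabilistic tools we quote are the inequalities of Jensen and
Hoeffding.

This route also avoids two difficulties in the original argument. The proof of
\cite[Lemma~15]{HLMS} treats the multilinear extension as concave, which fails
already for $q_1+q_2-q_1q_2$. Moreover, the ratio is derived for exact solutions
of the multilinear programs, whereas \cite[Appendix~F]{HLMS} computes
$(1-1/e)$-approximate ones, and composing the two bounds gives only $(1-1/e)^2$.
We therefore use a different solver from the one suggested there, and leave BEPP
otherwise unchanged.

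\section{Related Work}
\paragraph{Budget-feasible mechanism design}
Singer~\cite{Singer} initiated the study of truthful procurement of a submodular
objective under a budget. Apart from~\cite{HLMS}, the closest work is the
Bayesian treatment of Balkanski and Hartline~\cite{BH}, which builds on the
ex-ante approach of~\cite{Alaei,Yan}. Under an ex-ante budget, their posted
prices achieve $1-1/e$ without a time bound and essentially $(1-1/e)^2$ in
polynomial time. Lemma~\ref{lem:budget} is the two-sided form of their Lemma~5,
and its underlying ideas go back to~\cite{Myerson,BR}. Cutting the budget into
equal parts comes from their Section~6.2. Treating forgone revenue as a cost is
an idea of~\cite{HLMS}, who apply it to the minus-side subproblem.

\paragraph{Submodular maximization}
Our solver is a discretization of the continuous greedy algorithm of Vondr\'ak
and of Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{Vondrak,CCPV}. The sampling
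of marginal values and the estimate of one round's progress are theirs. That
continuous greedy competes with correlated random sets is an observation of
Vondr\'ak, stated for downward-closed polytopes by Adamczyk, Sviridenko and
Ward~\cite[Lemma~6]{ASW}; see also~\cite{CL}, and~\cite{MHK} for continuous
greedy over convex bodies. We claim no new inequality for submodular functions.
Our contribution is to see that this analysis, run on convex cost curves with
slack in the budget, yields the ratio, the grid error and the running time of
BEPP at once. We prove everything that we need from these works.

\section{Model}\label{sec:model}
We use the model of~\cite{HLMS}. There is a set $\cN$ of $n$ plus agents and a
set $\cM$ of $m$ minus agents, and we put $d=n+m$. Plus agent $i$ has a private
cost $c_i\sim G_i$ for being hired. Minus agent $j$ has a private value
$v_j\sim F_j$ for being admitted. Types are independent, with positive densities
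$g_i$ and $f_j$ on bounded nonnegative intervals $[c_{\min},c_{\max}]$ and
$[v_{\min},v_{\max}]$. The distributions are \emph{regular} if
\[
\psi_i(c)=c+\frac{G_i(c)}{g_i(c)}
\qquad\text{and}\qquad
\phi_j(v)=v-\frac{1-F_j(v)}{f_j(v)}
\]
are nondecreasing. We assume regularity unless we say otherwise.

\paragraph{Utilities}
An \emph{outcome} is the set $S\subseteq\cN\cup\cM$ of hired plus agents and
\emph{excluded} minus agents. Thus $S=\cM$ is the \emph{empty event}, in which
nobody takes part. The designer's utility $u(S)$ is nonnegative, monotone and
submodular. It is \emph{separable} if $u(S)=u_p(S\cap\cN)+u_m(S\cap\cM)$, where
$u_p$ and $u_m$ have the same three properties.

The \emph{marginals} of a random set $X$ are the numbers $\Pr[k\in X]$. We write
$R\sim\bq$ if $R$ contains each $k$ independently with probability $q_k$. A
capital letter denotes the multilinear extension of a set function, as in
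$U(\bq)=\E_{R\sim\bq}[u(R)]$. The extension of a monotone function is
nondecreasing in each coordinate.

\paragraph{Desiderata}
A mechanism's \emph{spending} is its expected total payment to plus agents, and
its \emph{revenue} is the expected total payment of the minus agents. A
mechanism, possibly randomized, is \emph{feasible} if it is dominant-strategy
incentive-compatible (DSIC), individually rational (IR) and ex-ante
budget-balanced (BB). The last condition means that spending is at most revenue.
Let $\OPT$ be the supremum of $\E[u(S)]$ over feasible mechanisms.

\paragraph{Posted prices}
To \emph{post} $\bq\in[0,1]^d$ is to offer the price $G_i^{-1}(q_i)$ to each
plus agent and the price $F_j^{-1}(q_j)$ to each minus agent. This is DSIC and
IR, and its outcome is $S\sim\bq$. Let $\rho_j=\max_q(1-q)F_j^{-1}(q)$ be the
monopoly revenue from agent $j$, and let $\Bmax=\sum_j\rho_j$. Define the
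\emph{cost curves}
\[
C_i(q)=q\,G_i^{-1}(q)\quad(i\in\cN),
\qquad
C_j(q)=\rho_j-(1-q)F_j^{-1}(q)\quad(j\in\cM).
\]
Each is continuous on $[0,1]$ and has minimum $0$. Each is convex, since its
derivative $\psi_i\circ G_i^{-1}$ or $\phi_j\circ F_j^{-1}$ is nondecreasing.
For a vector indexed by any set of agents, put $C(\bq)=\sum_kC_k(q_k)$. Then
\begin{equation}\label{eq:posting}
\text{posting $\bq$ has spending $C(\bq_\cN)$ and revenue $\Bmax-C(\bq_\cM)$.}
\end{equation}

\paragraph{Computation}
We count real arithmetic operations, random draws, value queries to the
utilities, and single-agent pricing operations. The last are evaluating
$G_i^{-1}$, $F_j^{-1}$ and $\rho_j$, and inverting a cost curve:
\[
Q_k(b)=\max\{q\in[0,1]:C_k(q)\le b\}\qquad(b\ge0).
\]
BEPP uses the first three explicitly. The inversion is needed by the reduction
of~\cite{BH} on which~\cite{HLMS} rely.

\paragraph{Normalization}
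The grid of BEPP has no point strictly between $0$ and $1$, so the unit of money
matters.

\begin{definition}\label{def:norm}
An instance is \emph{$\eps$-normalized} if (a) every feasible mechanism with
spending at most $1$ has expected utility at most $(1+\eps)u(\cM)$, or
(b) $\Bmax\ge1+1/\eps$.
\end{definition}

The standing assumption of~\cite{HLMS} is $W(x)\le(1+\eps)W(0)$ for
$x\in(0,1]$, where $W(x)$ adds the best utilities of the two sides under
spending at most $x$ and revenue at least $x$. It implies (a): an IR mechanism
that spends nothing almost surely hires nobody, so $W(0)=u(\cM)$. We also allow
(b), which a change of unit achieves whenever $m\ge1$. If $m=0$, then (a) holds.

\section{Posted Pricing for Submodular Utility}\label{sec:main}
\subsection{Budget-enumeration Posted Pricing}
For each budget $B$ in its grid, BEPP considers the multilinear programs (PLUS)
and (MINUS) of~\cite{HLMS}. In our notation they have the same form:
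\begin{equation}\label{eq:programs}
\max\{U_p(\bq):C(\bq)\le B\}
\qquad\text{and}\qquad
\max\{U_m(\br):C(\br)\le\Bmax-B\}.
\end{equation}
Algorithm~\ref{alg:bepp} is BEPP with both programs handled by the solver \Avg\
of Algorithm~\ref{alg:avg}.

\begin{algorithm}[ht]
\caption{BEPP Mechanism of~\cite{HLMS}, with the solver specified}
\label{alg:bepp}
\textbf{Input}: Parameter $\eps>0$
\begin{algorithmic}[1]
\STATE Let $\cB$ consist of $0$ and all powers $(1+\eps)^i\le\Bmax$ with
$i=0,1,2,\dots$
\FOR{each $B\in\cB$}
\STATE $\bq(B)\leftarrow\Avg(\cN,u_p,B)$ and
$\br(B)\leftarrow\Avg(\cM,u_m,\Bmax-B)$.
\STATE Estimate $W^{\mathrm{ml}}(B)=U_p(\bq(B))+U_m(\br(B))$
using~\eqref{eq:telescope}.
\ENDFOR
\STATE Post $(\bq(B),\br(B))$ for the $B$ with the largest estimate.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Avg(A,h,D)$}
\label{alg:avg}
\textbf{Input}: Agents $A$, a nonnegative monotone submodular function $h$ on
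$A$, a budget $D\ge0$
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil d/\eps\rceil$ and $\bq\leftarrow\mathbf 0$.
\FOR{$T$ rounds}
\STATE For each $k\in A$, let $\hat w_k$ be a sample mean for
$w_k(\bq)=\E_{R\sim\bq}[h(R\cup\{k\})-h(R)]$.
\STATE Maximize $\hat\bw\cdot\bz$ over the vectors $z_k=Q_k(\ell_kD/T)$ with
integers $\ell_k\ge0$ and $\sum_k\ell_k\le T$.
\STATE $\bq\leftarrow\bq+\bz/T$.
\ENDFOR
\STATE \textbf{return} $\bq$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem~9]{HLMS}}]\label{thm:main}
Let $\eps>0$, and consider an $\eps$-normalized instance with regular
distributions and separable utility. For every result of its sampling,
Algorithm~\ref{alg:bepp} is DSIC, IR and ex-ante BB. It runs in
$\mathrm{poly}(n,m,1/\eps,\log(2+\Bmax))$ time in the model of
Section~\ref{sec:model}, and its expected utility is at least
\[
(1-1/e)(1-9\eps)\cdot\OPT .
\]
Feasibility and the utility bound also hold if the programs~\eqref{eq:programs}
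are solved exactly instead.
\end{theorem}

\paragraph{Proof overview}
The first lemma shows that the outcome of any feasible mechanism is a random set
with affordable marginals. The second shows that \Avg\ competes with every
random set whose marginals are nearly affordable. It then remains to choose a
grid point.

\begin{lemma}[Cost of a mechanism]\label{lem:budget}
If a feasible mechanism has spending $B^\circ$ and its outcome has marginals
$\by$, then $C(\by_\cN)\le B^\circ$ and $C(\by_\cM)\le\Bmax-B^\circ$.
\end{lemma}

Before stating the second lemma, we fix the precision of the sampling. Call
$\hat w_k$ \emph{accurate} if $|\hat w_k-w_k|\le\eps\,h(\{k\})/d$. Each sample
lies in $[0,h(\{k\})]$. By Hoeffding's inequality, the mean of $L$ fresh samples
is therefore accurate except with probability at most $2\exp(-2L\eps^2/d^2)$.
A random set $X\subseteq A$ with marginals $\bx$ has $x_kh(\{k\})\le\E[h(X)]$
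for each $k$, so accurate estimates satisfy
\begin{equation}\label{eq:error}
\sum_{k\in A}x_k\,|\hat w_k-w_k|\le\eps\,\E[h(X)].
\end{equation}
Estimates of the same kind evaluate $H$. Order $A$, and let $\bq^{<k}$ be $\bq$
with coordinate $k$ and all later coordinates set to zero. Adding the agents one
at a time gives
\begin{equation}\label{eq:telescope}
H(\bq)=h(\emptyset)+\sum_{k\in A}q_k\,w_k(\bq^{<k}).
\end{equation}
By~\eqref{eq:error} with $X\sim\bq$, accurate estimates of these weights give
$H(\bq)$ within a factor $1\pm\eps$.

\begin{lemma}[Averaging with slack]\label{lem:avg}
The output $\bq$ of $\Avg(A,h,D)$ always satisfies $C(\bq)\le D$. If
$\eps\le1/5$ and all its estimates are accurate, then
\[
H(\bq)\ge(1-1/e)(1-5\eps)\,\E[h(O)]
\]
for every random set $O\subseteq A$, however correlated, whose marginals satisfy
$C(\by)\le(1+\eps)D$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
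The prices do not depend on the reports, so the mechanism is DSIC and IR. By
Lemma~\ref{lem:avg} and~\eqref{eq:posting}, the candidate for budget $B$ spends
at most $B$ and raises at least $B$, so it is ex-ante BB.

The grid has $O(1+\log_{1+\eps}(2+\Bmax))$ points. Line~4 of \Avg\ takes
$O(dT^2)$ steps, by dynamic programming over the agents and the partial sum of
the $\ell_k$. There are at most $K=(T+1)d|\cB|$ estimates in total. With
$O(d^2\eps^{-2}\log(K/\eps))$ samples for each, all are accurate with
probability at least $1-\eps$. This proves the time bound.

For the utility bound we may assume $\eps<1/9$. Suppose that all estimates are
accurate. Take any feasible mechanism, with outcome $O$, marginals $\by$ and
spending $B^\circ$. Lemma~\ref{lem:budget} gives $0\le B^\circ\le\Bmax$. If
$B^\circ<1$ and Definition~\ref{def:norm}(a) holds, replace the mechanism by the
empty event, which has spending $0$. This loses at most a factor $1+\eps$. Now
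choose $B\in\cB$ as follows:
\begin{itemize}
\item if $B^\circ=0$ or $B^\circ\ge1$, take the largest grid point
$B\le B^\circ$;
\item otherwise take $B=1$; here (b) holds, that is,
$\Bmax\le(1+\eps)(\Bmax-1)$.
\end{itemize}
In both cases, Lemma~\ref{lem:budget} gives
\[
C(\by_\cN)\le B^\circ\le(1+\eps)B,
\qquad
C(\by_\cM)\le\Bmax-B^\circ\le(1+\eps)(\Bmax-B).
\]
Apply Lemma~\ref{lem:avg} to $O\cap\cN$ and to $O\cap\cM$, and add:
\[
W^{\mathrm{ml}}(B)\ge(1-1/e)(1-5\eps)\,\E[u(O)].
\]
Selecting by estimated value retains a fraction $(1-\eps)/(1+\eps)\ge1-2\eps$
of this. The possible replacement by the empty event and the possible failure of
the sampling each retain a fraction at least $1-\eps$. The bound follows from
$(1-5\eps)(1-2\eps)(1-\eps)^2\ge1-9\eps$.

Finally, exact solutions of~\eqref{eq:programs} obey the same budget
constraints. They are at least as valuable as the vectors that \Avg\ returns
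when $\hat\bw=\bw$, so the same bound applies to them.
\end{proof}

\subsection{Beyond Separable Utility}
Lemma~\ref{lem:avg} does not distinguish plus agents from minus agents. We can
therefore let the solver divide $\Bmax$ between the two sides itself.

\begin{corollary}\label{cor:single}
Let $\eps>0$, let the distributions be regular, and let $u$ be any nonnegative
monotone submodular function of the outcome. Posting
$\Avg(\cN\cup\cM,u,\Bmax)$ is DSIC, IR and ex-ante BB. It takes
$\mathrm{poly}(n,m,1/\eps)$ time in the model of Section~\ref{sec:model}, and
its expected utility is at least $(1-1/e)(1-6\eps)\cdot\OPT$.
\end{corollary}

\begin{proof}
The output has $C(\bq)\le\Bmax$, which is ex-ante BB by~\eqref{eq:posting}. By
Lemma~\ref{lem:budget}, the marginals of every feasible mechanism satisfy
$C(\by)\le\Bmax$. Apply Lemma~\ref{lem:avg}, with enough samples that all $Td$
estimates are accurate with probability at least $1-\eps$.
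\end{proof}

\section{Conclusion}
Under regular distributions, payments to plus agents and revenue forgone from
minus agents are both convex costs. The guarantee of BEPP then follows from
Jensen's inequality and one greedy recurrence, and the same recurrence makes the
enumeration of budgets unnecessary. Our results concern ex-ante budget balance.
We have not addressed the ex-post and prior-free settings of~\cite{HLMS}.

\appendix

\section{Remaining Proofs in Section~\ref{sec:main}}\label{apd:proofs}
\subsection{Proof of Lemma~\ref{lem:budget}}
\begin{proof}
We compare the mechanism, agent by agent, with a random posted price.

Fix a plus agent $i$. Let $x(c)$ and $t(c)$ be its probability of being hired
and its expected payment when it reports $c$. By truthfulness and independence,
\[
t(c)-c\,x(c)=\max_{c'}\{t(c')-c\,x(c')\}.
\]
This payoff is thus convex in $c$ with subgradient $-x(c)$, and by IR it is
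nonnegative at $c_{\max}$. Hence $x$ is nonincreasing and the payoff is at least
$\int_c^{c_{\max}}x(s)\,ds$. Choose a random price
$\pi\in[c_{\min},c_{\max}]$ with $\Pr[\pi\ge c]=x(c)$ for almost all $c$. For
these $c$,
\[
t(c)\ge c\,x(c)+\int_c^{c_{\max}}x(s)\,ds=\E\big[\pi\,\mathbf 1\{\pi\ge c\}\big].
\]
Average over $c\sim G_i$. Since $\E[G_i(\pi)]=\E[x(c_i)]=y_i$, Jensen's
inequality gives
\[
\E[t(c_i)]\ge\E[\pi\,G_i(\pi)]=\E[C_i(G_i(\pi))]\ge C_i(y_i).
\]
Summing over $i$ yields $B^\circ\ge C(\by_\cN)$.

For a minus agent $j$, the same reasoning shows that the admission probability
$x(v)$ is nondecreasing and that $v\,x(v)-t(v)\ge\int_{v_{\min}}^vx(s)\,ds$.
Choose $\pi\in[v_{\min},v_{\max}]$ with $\Pr[\pi\le v]=x(v)$ for almost all $v$.
For these $v$ we have $t(v)\le\E[\pi\,\mathbf 1\{\pi\le v\}]$. The probability
of exclusion is $y_j=\E[F_j(\pi)]$, so
\[
\E[t(v_j)]\le\E[\pi\,(1-F_j(\pi))]=\rho_j-\E[C_j(F_j(\pi))]\le\rho_j-C_j(y_j).
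\]
The revenue is therefore at most $\Bmax-C(\by_\cM)$. By budget balance it is at
least $B^\circ$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
Each vector $\bz$ has $C(\bz)\le\sum_k\ell_kD/T\le D$. The output is the average
of $T$ such vectors, so by convexity it also costs at most $D$.

For the second claim, by compactness we may assume that $O$ maximizes
$V=\E[h(O)]$ subject to $C(\by)\le(1+\eps)D$. Then $H(\bz)\le V$ in every round.
Fix a round that starts at $\bq$, and write $\bw=\bw(\bq)$ and
$\Delta=V-H(\bq)\le V$. Let $R\sim\bq$ be independent of $O$. Monotonicity and
submodularity give
\[
h(O)\le h(R)+\sum_{k\in O}\big(h(R\cup\{k\})-h(R)\big),
\]
and taking expectations yields $\Delta\le\bw\cdot\by$.

\emph{The chosen $\bz$ is nearly as good as $\by$.}
Put $\ell_k=\lceil(1-2\eps)\,T\,C_k(y_k)/D\rceil$. If $D=0$, then $C(\by)=0$ and
we put $\ell_k=0$. These integers are allowed in line~4, because $d\le\eps T$
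and so
\[
\sum_k\ell_k\le(1-2\eps)(1+\eps)T+d\le T.
\]
Let $s_k\in[0,1]$ be a zero of $C_k$. By convexity, the point
$(1-2\eps)y_k+2\eps s_k$ costs at most $(1-2\eps)C_k(y_k)\le\ell_kD/T$. Hence
$Q_k(\ell_kD/T)\ge(1-2\eps)y_k$. As $\hat\bw\ge\mathbf 0$, the maximizer in
line~4 satisfies $\hat\bw\cdot\bz\ge(1-2\eps)\,\hat\bw\cdot\by$.
Applying~\eqref{eq:error} to $X\sim\bz$ and to $X=O$, we obtain
\[
\bw\cdot\bz\ge(1-2\eps)\,\bw\cdot\by-2\eps V\ge\Delta-4\eps V.
\]

\emph{The round gains nearly $\bw\cdot\bz/T$.}
Let $Z\sim\bz/T$ be independent of $R$. The set $R\cup Z$ contains agents
independently, with marginals at most $\bq+\bz/T\le\mathbf 1$. Also,
$\Pr[Z=\{k\}]\ge(z_k/T)(1-d/T)\ge(1-\eps)z_k/T$. By monotonicity,
\[
H(\bq+\bz/T)-H(\bq)\ge\E[h(R\cup Z)-h(R)]
\ge\sum_k\Pr[Z=\{k\}]\,w_k
\ge\frac{1-\eps}{T}\,\bw\cdot\bz
\ge\frac{\Delta-5\eps V}{T}.
\]

Thus each round replaces the quantity $\Delta-5\eps V=(1-5\eps)V-H(\bq)$ by at
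most $1-1/T$ times itself. It starts at no more than $(1-5\eps)V$, so after $T$
rounds it is at most $(1-5\eps)V/e$. This is the claim.
\end{proof}

\section{Further Discussions on Section~\ref{sec:main}}\label{apd:further}
\paragraph{Irregular distributions}
Irregular distributions are left open for BEPP in \cite[Appendix~F]{HLMS}. We
used regularity only for the convexity of $C_k$, so the usual
ironing~\cite{Myerson,BR,BH} applies. Keep the other assumptions of
Section~\ref{sec:model}, and replace each $C_k$ by its lower convex envelope
$\bar C_k$, which is continuous and has minimum $0$. Lemma~\ref{lem:budget}
remains true because
$\E[C_k(\xi)]\ge\E[\bar C_k(\xi)]\ge\bar C_k(\E[\xi])$ for every random quantile
$\xi$. Lemma~\ref{lem:avg} is unchanged. To post $q_k$, draw independently for
each agent from a lottery over at most two quantiles, with mean $q_k$ and
expected cost $\bar C_k(q_k)$. The outcome is still $S\sim\bq$.
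Theorem~\ref{thm:main} and Corollary~\ref{cor:single} then hold with two
changes. Budget balance is in expectation over these lotteries as well, and the
single-agent operations must include inverting $\bar C_k$ and finding the
lottery.

\paragraph{Additive utility}
Lemma~\ref{lem:budget} also gives the optimality of the shadow-price mechanism
of \cite[Theorem~4]{HLMS}, by the Lagrangian argument familiar from one-sided
procurement~\cite{EG,BH}. Let $u(S)$ be a constant plus $\sum_{k\in S}a_k$, with
$a_k\ge0$, and let every $\psi_i$ and $\phi_j$ be strictly increasing. At shadow
price $\lambda>0$, that mechanism posts the quantiles $q_k(\lambda)$ that
maximize $a_kq-\lambda C_k(q)$. They are unique, and hence continuous in
$\lambda$. Suppose, as \cite[Algorithm~1]{HLMS} does, that there is a smallest
$\lambda^*\ge0$ at which the mechanism is ex-ante BB. If $\lambda^*=0$, its
outcome contains every $k$ with $a_k>0$, which is optimal. Otherwise
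$C(\bq(\lambda^*))=\Bmax$ by continuity, and the marginals $\by$ of any feasible
mechanism satisfy
\[
\mathbf a\cdot\by\le\mathbf a\cdot\by+\lambda^*\big(\Bmax-C(\by)\big)
\le\mathbf a\cdot\bq(\lambda^*).
\]

\end{document}
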